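# A Tardos-Type Theorem and the Exact Complexity of Monotone Weighted Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies the monotone weighted linear complementarity problem (WLCP). Its coefficient matrices are rational, of encoding length $L$, while the right-hand side and the nonnegative weights are arbitrary real numbers. We give a Newton method that decides solvability and, for a solvable problem, returns an exact solution for weights that differ from the given ones by a relative amount of at most $\varepsilon$ in each component. It uses $\mathrm{poly}(L)\log\log(1/\varepsilon)$ arithmetic operations, comparisons and square roots, independently of the weights and the right-hand side. No interior point, strict complementarity or nonsingularity is assumed. The main tool is an exact algorithm for separable convex quadratic programming whose operation count depends only on the constraint matrix. For rational data, we also prove that deciding whether some solution has a given coordinate above a given threshold is polynomial-time Turing equivalent to PosSLP, the sign problem for arithmetic circuits. Hardness holds already for the analytic center of a polytope.

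**Keywords:** weighted complementarity problem; Newton method; arithmetic complexity; analytic center; PosSLP

**MSC:** 90C33; 90C20; 65K05; 68Q25

## 1. Introduction

The weighted linear complementarity problem (WLCP) asks for $x,s\in R^n$ and $y\in R^m$ such that

$$x\ge0,\quad s\ge0,\quad Mx+Ns+Py=t,\quad xs=w. \tag{1}$$

Here $M,N\in R^{(n+m)\times n}$, $P\in R^{(n+m)\times m}$, $t\in R^{n+m}$, $w\in R^n_+$, and $xs$ is the componentwise product. We treat the monotone case, defined in Assumption 1.

Potra [1] introduced this model to compute equilibria. It contains linear and convex quadratic programming, Fisher markets, linear programming with weighted centering [2] and proportionally fair allocation [3]. The bounds for interior-point methods in [1,4] grow like $\log(1/\varepsilon)$ and depend on the weights and the starting point. For weighted analytic centers, the bound of Atkinson and Vaidya [5] is logarithmic in the size of the weights.

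Smoothing Newton methods are faster near a solution. Zhang [6] applied one to (1), and Liu and Zhang [7] reached cubic convergence by using each Jacobian twice. Their rate requires nonsingularity and a Lipschitz continuous Jacobian near the limit, and the work needed before it takes effect is not bounded. Two questions remain. Can a $\log\log(1/\varepsilon)$ bound hold globally, with a polynomial factor, for every monotone WLCP? And how hard is the exact problem?

For $w=0$, exact solutions can be found in time polynomial in the length of the whole input [8]; see [9] for recent bounds. Tardos [10] proved more for linear programming: the number of operations need only depend on the constraint matrix. Real-number versions appear in [11,12]. Granot and Skorin-Kapov [13] extended this to strictly convex quadratic programs, with a count that also depends on the Hessian. Hochbaum and Shanthikumar [14] approximated separable convex programs in time depending polynomially on the largest subdeterminant. Végh [15] gave a strongly polynomial algorithm for separable convex quadratic network flows, and Orlin [16] gave one for linear Fisher markets. We know of no theorem of Tardos's type for (1).

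With positive weights, solutions are usually irrational, and the relevant benchmark is PosSLP [17]: given a straight-line program that builds an integer from $1$ using $+,-,\times$, decide whether that integer is positive. The sum-of-square-roots problem reduces to PosSLP, for which no polynomial-time algorithm is known to us. PosSLP reduces to semidefinite feasibility [18], and it captures the exact comparison of extinction probabilities of branching processes [19].

We answer both questions for monotone problems with rational $M,N,P$ of encoding length $L$.

- For all real $t$ and $w\ge0$, our method decides solvability and, if (1) is solvable, solves it exactly for some weights $\tilde w$ with $|\tilde w_i-w_i|\le\varepsilon w_i$. It needs $\mathrm{poly}(L)\log\log(1/\varepsilon)$ operations (Theorem 2). Zero weights are unchanged, so the case $w=0$ is solved exactly.
- Every separable convex quadratic program that has an optimum and a rational constraint matrix is solved exactly in a number of operations polynomial in the length of that matrix alone (Theorem 1). This extends the strong polynomiality of quadratic flows [15] to, for example, all $\{0,\pm1\}$ matrices.
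- For rational $t$ and $w$, the exact threshold problem is polynomial-time Turing equivalent to PosSLP (Theorems 3 and 4).

The bound of Theorem 2 counts operations on real numbers, not bit operations. It does not contain the result of [16], because the utilities of a Fisher market enter the matrices.

Section 2 collects the tools. Section 3 develops the algorithm, and Section 4 bounds its cost. Section 5 constructs the hard instances. Section 6 concludes.

## 2. Preliminaries

An *operation* is an addition, subtraction, multiplication, division, comparison or square root of real numbers. All polynomials denoted by $\mathrm{poly}$ are independent of the instance.

**Assumption 1.** *The matrices $M,N,P$ are rational, $P$ has full column rank, and $M\Delta x+N\Delta s+P\Delta y=0$ implies $\Delta x^T\Delta s\ge0$.*

Apart from rationality, this is the monotonicity assumption of [1,7]. Put

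$$\mathcal A=\{(x,s): Mx+Ns+Py=t\text{ for some }y\},$$

and let $V$ be the same set with $t=0$. The vector $y$ is determined by $(x,s)$.

**Lemma 1.** *Under Assumption 1, $\mathcal A$ is nonempty and $a^Tb\le0$ for all $(a,b)\in V^\perp$. Moreover, $\mathrm{poly}(L)$ operations produce a matrix $B$, numbers $d_j>0$ and an affine function $\varphi$ such that*

$$x^Ts=\frac12\sum_jd_jp_j^2+\varphi(x,s),\qquad p=B\binom xs, \tag{2}$$

*on $\mathcal A$. Both $B$ and $d$ are rational, of length $\mathrm{poly}(L)$, and independent of $t$.*

**Proof of Lemma 1.** The kernel of $(M\ N\ P)$ has dimension at least $n$ and projects injectively onto $V$. By monotonicity, the map $(u,v)\mapsto u+v$ is injective on $V$. Hence $\dim V=n$, this map is onto $R^n$, and $(M\ N\ P)$ has full row rank. In particular $\mathcal A\ne\emptyset$.

Given $(a,b)\in V^\perp$, choose $(u,v)\in V$ with $u+v=a+b$. Then

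$$a^Tb\le a^Tb+u^Tv=(u-b)^T(v-a)=-\|u-b\|_2^2\le0.$$

Let $\Pi$ be the orthogonal projector onto $V$, and write $x^Ts=\frac12\zeta^TJ\zeta$ with $\zeta=(x,s)$ and $J$ symmetric. On $\mathcal A$ the vector $\zeta-\Pi\zeta$ is constant, so $x^Ts-\frac12\zeta^T\Pi J\Pi\zeta$ is affine there. The matrix $\Pi J\Pi$ is rational and positive semidefinite. Symmetric Gaussian elimination writes it as $B^T\mathrm{diag}(d)B$. □

**Lemma 2** ([10]; see [11,12] for real data). *A linear program (LP) with a rational constraint matrix, a real objective and a real right-hand side can be solved, or found infeasible or unbounded, in a number of operations polynomial in the encoding length of the matrix. For rational data no square roots are needed.*

Let $A$ be a rational matrix with $\nu$ columns and encoding length $L_A$. A *circuit* is a nonzero vector of $\ker A$ with minimal support. Cramer's rule gives a computable number $1\le\kappa\le2^{\mathrm{poly}(L_A)}$ such that

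$$\|g\|_\infty\le\kappa|g_j|\quad\text{for every circuit }g\text{ and every }j\text{ with }g_j\ne0. \tag{3}$$

Every $h\in\ker A$ has a *conformal decomposition*: it is a sum of at most $\nu$ circuits $g$, each with $g_jh_j\ge0$ and $|g_j|\le|h_j|$ for all $j$ [20]. The following is a standard proximity argument; compare [14].

**Lemma 3.** *Let $f$ be separable and convex, let $I$ be a possibly unbounded box, and let $S$ be a set of indices. Denote by $X(a)$ the set of minimizers of $f$ on $\{z\in I:Az=b,\ z_S=a\}$. If $z\in X(a)$ and $X(a')\ne\emptyset$, then some $z'\in X(a')$ satisfies $\|z'-z\|_\infty\le\kappa\|a'-a\|_1$.*

**Proof of Lemma 3.** Take $z''\in X(a')$ and decompose $z''-z$ conformally. Let $h''$ be the sum of the circuits that vanish on $S$, and let $h'$ be the sum of the others. By (3), $\|h'\|_\infty\le\kappa\|a'-a\|_1$. The points $z+h''$ and $z+h'$ are feasible for $a$ and $a'$, respectively. Since $h'_jh''_j\ge0$, convexity in each coordinate gives

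$$f(z+h')+f(z+h'')\le f(z)+f(z'').$$

As $f(z+h'')\ge f(z)$, we get $z+h'\in X(a')$. □

## 3. A Newton Method with Weight Insertion

### 3.1. Separable Quadratic Programs

Each Newton step will be a problem of the form

$$\min\ f(z)=\frac12\sum_{j=1}^\nu D_jz_j^2+c^Tz\quad\text{subject to}\quad Az=b,\ z_U\ge0, \tag{4}$$

where $U$ is a set of indices and $D\ge0$, $b$, $c$ are real. We have no control over the sizes of the $D_j$, so they must stay out of the operation count.

**Lemma 4.** *Let $I$ be a box with sides at most $R$ that meets $\{Az=b\}$, and let $0<\delta\le R$. In $\mathrm{poly}(L_A)\log(2R/\delta)$ operations one can find a point within $\infty$-distance $\delta$ of a minimizer of $f$ on $\{z\in I:Az=b\}$.*

**Proof of Lemma 4.** We shrink the box repeatedly. Let $\ell_i$ be its current side lengths, and let $j$ attain $\tau=\max_iD_i\ell_i^2$. If $\tau=0$, then $f$ is affine on the box, and we return a minimizer found by an LP.

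Otherwise, interpolate each term of $f$ linearly on $2\nu$ equal pieces. The interpolant $\hat f$ satisfies

$$0\le\hat f-f\le\sum_i\frac{D_i}{8}\Big(\frac{\ell_i}{2\nu}\Big)^2\le\frac{\tau}{32}.$$

With one variable for each piece, minimizing $\hat f$ is an LP whose matrix consists of copies of the columns of $A$ and of unit rows. Let $z'$ be its solution. Every minimizer $z^*$ of $f$ on the current feasible set satisfies

$$\tfrac12D_j(z_j'-z_j^*)^2\le f(z')-f(z^*)\le\tau/32,$$

so $|z'_j-z^*_j|\le\ell_j/4$.

If $\ell_j>\delta/(\nu\kappa)$, intersect side $j$ with $[z'_j-\ell_j/4,\,z'_j+\ell_j/4]$. This leaves the minimizers unchanged. If not, replace side $j$ by $\{z'_j\}$. By Lemma 3 with $S=\{j\}$, every new minimizer is then within $\delta/\nu$ of an old one.

Each side is halved $O(\log(2\nu\kappa R/\delta))$ times and collapsed at most once. The total error is at most $\delta$, and Lemma 2 bounds the cost. □

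To make this exact, we compute a length scale on which some constrained variable must be positive, and apply Lemma 4 on that scale. Removing constraints one at a time follows Tardos [10]. Reading a scale from a trial solution follows Végh [15].

**Theorem 1.** *If $A$ is rational and (4) has an optimal solution, then one can be computed in $\mathrm{poly}(L_A)$ operations, independently of $D,b,c$.*

**Proof of Theorem 1.** Let $X$ be the optimal set and put $\rho=\min_{z\in X}\|z_U\|_1$. One round begins with three computations.

1. Find a feasible $z^0$ minimizing $\|z_U\|_1$. This is an LP, and $\|z^0_U\|_1\le\rho$.
2. Find a minimizer $\hat z$ of $f$ on $\{Az=b,\ z_U=z^0_U\}$. It exists because $f$ is bounded below there, and it solves a linear system.
3. For each $k$ with $D_k>0$, compute by an LP
$$\alpha_k=\frac1{D_k}\max\{-\nabla f(\hat z)^Tg:\ Ag=0,\ g_U\ge0,\ \|g\|_\infty\le1,\ g_j=0\text{ if }D_j>D_k\}.$$

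Let $\alpha$ be the largest of $\|z^0_U\|_1$ and the $\alpha_k$. We claim that

$$\alpha\le2\nu\kappa\rho,\qquad \mathrm{dist}_\infty(\hat z,X)\le\nu\kappa^2\alpha. \tag{5}$$

Apply Lemma 3 with $S=U$, $a=z_U^0$ and $a'$ taken from an optimum attaining $\rho$. It gives $z'\in X$ with $\|z'-\hat z\|_\infty\le2\kappa\rho$. Every $g$ admissible for $\alpha_k$ is a feasible direction at $z'$, so $\nabla f(z')^Tg\ge0$. Therefore

$$-\nabla f(\hat z)^Tg\le\sum_jD_j(z'_j-\hat z_j)g_j\le2\nu\kappa\rho D_k.$$

This proves the first inequality.

For the second, let $z^*\in X$ be nearest to $\hat z$ in the $1$-norm, and let $g$ be a circuit in a conformal decomposition of $z^*-\hat z$. It suffices to show $\|g\|_\infty\le\kappa^2\alpha$. If $g_j<0$ for some $j\in U$, then $|g_j|\le\hat z_j\le\alpha$, and (3) applies.

Otherwise both $z^*+g$ and $z^*-g$ are feasible, so $\nabla f(z^*)^Tg=0$. The point $z^*-g$ is closer to $\hat z$ and hence not optimal, so $\sum_jD_jg_j^2>0$. Let $k$ maximize $D_k$ on the support of $g$. Then

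$$\alpha D_k\|g\|_\infty\ge-\nabla f(\hat z)^Tg=\sum_jD_j(z^*_j-\hat z_j)g_j\ge D_kg_k^2\ge D_k\|g\|_\infty^2/\kappa^2.$$

This proves (5).

If $\alpha=0$, then $\hat z$ is optimal and the rounds end. Otherwise put $\delta=\alpha/(5\nu^2\kappa)$ and apply Lemma 4 to the box

$$\{z:\|z-\hat z\|_\infty\le\nu\kappa^2\alpha,\ z_U\ge0\}.$$

The ratio of its sides to $\delta$ is at most $10\nu^3\kappa^3$. By (5), the output $\tilde z$ is within $\delta$ of some $z^*\in X$, and $\max_{j\in U}z^*_j\ge\rho/\nu\ge5\delta/2$. An index $j\in U$ maximizing $\tilde z_j$ therefore has $z^*_j\ge\delta/2>0$. Delete $j$ from $U$. By convexity $z^*$ stays optimal, so the optimal value does not change.

After at most $\nu+1$ rounds we have an optimum $\hat z$ of a relaxation with the same value as (4). All optima of the relaxation agree in the coordinates with $D_j>0$. Fixing these coordinates in the original problem leaves an LP, whose solution solves (4). □

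**Remark 1.** Suppose the data are rational and Lemma 4 uses vertex solutions. Each of its passes multiplies a common denominator of $b$ and the box by an integer of length $\mathrm{poly}(L_A)$, and each round restarts from the original data. All intermediate numbers thus have polynomial length. The algorithm is therefore strongly polynomial whenever $L_A$ is polynomial in the dimensions.

### 3.2. The Newton Step and the Insertion Step

In this subsection Assumption 1 holds and $\mathcal A$ contains a nonnegative point. For $T\subseteq\{1,\dots,n\}$ and numbers $\xi_i,\sigma_i>0$ $(i\in T)$, consider the linearized problem

$$(x,s)\in\mathcal A,\qquad \frac{x_i}{\xi_i}+\frac{s_i}{\sigma_i}=2\ \ (i\in T),\qquad x_i,s_i\ge0,\ x_is_i=0\ \ (i\notin T). \tag{6}$$

Its solutions are the zeros of

$$\Phi(x,s)=\sum_{i\notin T}x_is_i+\frac12\sum_{i\in T}\xi_i\sigma_i\Big(\frac{x_i}{\xi_i}+\frac{s_i}{\sigma_i}-2\Big)^2$$

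on the polyhedron $F_T=\{(x,s)\in\mathcal A:x_i,s_i\ge0\text{ for }i\notin T\}$.

**Lemma 5.** *Problem (6) has a solution, and one can be computed in $\mathrm{poly}(L)$ operations.*

**Proof of Lemma 5.** The quadratic $\Phi$ is nonnegative on $F_T$, so it attains its minimum by the Frank–Wolfe theorem. At a minimizer there are multipliers $\lambda,\mu\ge0$ for the sign constraints with $(a,b):=\nabla\Phi-(\lambda,\mu)\in V^\perp$. For $i\notin T$, complementary slackness gives $a_ib_i=x_is_i+\lambda_i\mu_i$. For $i\in T$, the product $a_ib_i$ is twice the $i$-th term of $\Phi$. Hence $\Phi\le a^Tb\le0$ by Lemma 1.

Expanding the squares shows that $\Phi$ is $x^Ts$ plus a separable convex quadratic. By (2), minimizing $\Phi$ has the form (4), up to an additive constant, in the variables $z=(x,s,y,p)$. Its matrix is built from $M,N,P,B$ and an identity block. Theorem 1 applies. □

From now on $\nu\le4n+m$ is the dimension of $z$, and we identify $z$ with $(x,s)$. Call a nonnegative point of $\mathcal A$ a *$k$-point* if $x_is_i>0$ for $i\le k$ and $x_is_i=0$ for $i>k$.

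If two points of $\mathcal A$ are nonnegative and complementary at every $i>k$, their difference satisfies $\Delta x_i\Delta s_i\le0$ at those indices. Monotonicity then gives

$$\sum_{i\le k}\Delta x_i\Delta s_i\ge0. \tag{7}$$

Let $(x,s)$ be a $k$-point with products $v=(x_is_i)_{i\le k}$, and let $u\in R^k$ be a positive target. The *Newton step toward $u$* is a solution $(x^+,s^+)$ of (6) with

$$T=\{1,\dots,k\},\qquad(\xi_i,\sigma_i)=\frac{u_i+v_i}{2v_i}(x_i,s_i).$$

We write $v^+$ for its products. The analysis is the usual one for target-following methods [1,21].

**Lemma 6.** *If $\chi:=\sum_{i\le k}(u_i-v_i)^2/v_i<\min_iv_i$, then $(x^+,s^+)$ is a $k$-point and $\|v^+-u\|_1\le\chi/2$. In particular, if $\gamma>0$, $\min_iu_i\ge3\gamma/4$ and $e:=\|v-u\|_1\le\gamma/4$, then the step gives a $k$-point with*

$$\|v^+-u\|_1\le e^2/\gamma, \tag{8}$$

*and each $x_i,s_i$ with $i\le k$ changes by a relative amount of at most $2e/\gamma$.*

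**Proof of Lemma 6.** For $i\le k$ put $a_i=\Delta x_i/x_i$ and $b_i=\Delta s_i/s_i$. The equations in (6) read $a_i+b_i=(u_i-v_i)/v_i$, so $v_i^+=u_i+v_ia_ib_i$. By (7), $\sum_iv_ia_ib_i\ge0$, and hence

$$\sum_iv_i(a_i^2+b_i^2)\le\chi.$$

Thus $|a_i|,|b_i|<1$ and $\sum_iv_i|a_ib_i|\le\chi/2$. In the particular case, $\min_iv_i\ge\gamma/2$ and $\chi\le2e^2/\gamma\le\gamma/8$, which gives the remaining claims. □

Newton steps cannot start from a zero product, and growing an arbitrarily small product would take arbitrarily long. The next lemma creates a product of prescribed size directly. Estimating coordinates by their maxima over a level set is related to the max central path of [22].

**Lemma 7.** *Let $(x,s)$ be a $(k-1)$-point with products $v_i$, and let $\omega>0$ be smaller than $v_i$ for all $i<k$. Suppose some nonnegative point of $\mathcal A$ has a positive $k$-th product. Then $\mathrm{poly}(L)$ operations produce a $k$-point whose products satisfy*

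$$\frac{\omega}{80\nu}\le v_k^+\le\omega,\qquad\sum_{i<k}|v_i^+-v_i|\le v_k^+.$$

**Proof of Lemma 7.** Take $T=\{1,\dots,k-1\}$ and $(\xi_i,\sigma_i)=(x_i,s_i)$. The given point $z^*$ is a zero of the corresponding $\Phi$, hence a minimizer. An LP gives multipliers $\lambda\ge0$ for the sign constraints in the form (4). On $F_T$ we then have

$$\Phi(z)=\sum_{j=1}^\nu\Big(\frac12D_j(z_j-z_j^*)^2+\lambda_jz_j\Big),$$

and every term is nonnegative.

Put $\eta=\omega/(80\nu)$. For $D_j>0$ choose any $r_j$ between $\sqrt{2\eta/D_j}$ and twice that number. Let $Q$ be the part of $F_T$ on which $|z_j-z^*_j|\le r_j$ whenever $D_j>0$, and $z_j\le\eta/\lambda_j$ whenever $\lambda_j>0$. Then, within $F_T$,

$$\{\Phi\le\eta\}\subseteq Q\subseteq\{\Phi\le5\nu\eta\}. \tag{9}$$

Let $a$ and $b$ be the suprema of the coordinates $x_k$ and $s_k$ over $Q$. Both are positive, because by (9) $Q$ contains an initial part of the segment from $z^*$ to the point in the hypothesis. For $z',z''\in Q$, the $k$-th product at their midpoint is at least $x'_ks''_k/4$ and at most $5\nu\eta$. So $a$ and $b$ are finite and $ab\le20\nu\eta$. Two LPs compute them.

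Now add $k$ to $T$, with $(\xi_k,\sigma_k)=(2a,2b)$, and let $(x^+,s^+)$ solve the enlarged problem (6). For $i<k$ we can write $x_i^+=(1+\rho_i)x_i$ and $s_i^+=(1-\rho_i)s_i$. By (7),

$$0\le\sum_{i<k}v_i\rho_i^2\le\Delta x_k\Delta s_k. \tag{10}$$

Also $x_k^+/a+s_k^+/b=4$, whereas $x_k/a+s_k/b\le2$. Together with (10), this forces $\Delta x_k,\Delta s_k\ge0$.

The new point therefore lies in the original $F_T$, and the original $\Phi$ equals $v_k^+$ there. It is not in $Q$, so $v_k^+>\eta$. The arithmetic–geometric mean inequality gives $v_k^+\le4ab\le\omega$. Finally, $\Delta x_k\Delta s_k\le v_k^+$, so (10) yields $\sum_{i<k}v_i\rho_i^2\le v_k^+$ and $|\rho_i|<1$. Since $v_i^+=v_i-v_i\rho_i^2$, the lemma follows. □

### 3.3. The Algorithm

A necessary condition for (1) to be solvable is that

$$\text{some nonnegative }(x,s)\in\mathcal A\text{ has }x_is_i>0\text{ whenever }w_i>0. \tag{11}$$

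One LP tests it: maximize a common lower bound $\tau\le1$ for these $x_i$ and $s_i$.

**Algorithm 1** A Newton Method with Weight Insertion.

**Initial Step.** Choose $\varepsilon\in(0,1/4]$. Renumber so that $w_1\ge\dots\ge w_q>0$ and the other weights vanish. If (11) fails, report that (1) is unsolvable. Otherwise solve (6) with $T=\emptyset$ and set $k=1$.

**Step 1.** If $k>q$, return the current point. Otherwise set $u_i=x_is_i$ for $i<k$.

**Step 2.** Update the point by Lemma 7 with $\omega=w_k/8$, and set $u_k=x_ks_k$.

**Step 3.** Take a Newton step toward $u$.

**Step 4.** If $u_k=w_k$ and $\sum_{i\le k}|x_is_i-u_i|\le\varepsilon w_k/n$, increase $k$ by one and go to Step 1. Otherwise replace $u_k$ by $\min\{w_k,9u_k/8\}$ and go to Step 3.

**Remark 2.** Step 1 accepts the products already attained as the new targets. Without this, errors in the large weights would have to be reduced below $w_k$, at a cost depending on $w_1/w_k$.

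## 4. Convergence Properties

### 4.1. Global Complexity

**Theorem 2.** *Let Assumption 1 hold, let $t$ and $w\ge0$ be real, and let $0<\varepsilon\le1/4$.*

1. *Problem (1) is solvable if and only if (11) holds.*
2. *In that case Algorithm 1 returns $x,s\ge0$ and $y$ with*
$$Mx+Ns+Py=t,\qquad|x_is_i-w_i|\le\varepsilon w_i\quad(i=1,\dots,n).$$
3. *Algorithm 1 uses at most $\mathrm{poly}(L)\log_2\log_2(1/\varepsilon)$ operations.*

**Proof of Theorem 2.** Suppose (11) holds. We show by induction that stage $k$ starts from a $(k-1)$-point with

$$|v_i-w_i|\le(k-1)\varepsilon w_i/n\qquad(i<k). \tag{12}$$

For $k=1$ this follows from Lemma 5.

Assume (12). Then $u_i\ge3w_k/4$ for $i<k$, so Lemma 7 applies. After Step 2,

$$\frac{w_k}{640\nu}\le u_k=v_k\le\frac{w_k}8,\qquad\sum_{i<k}|v_i-u_i|\le u_k,\qquad v_i\ge\frac{w_k}2\ \ (i<k).$$

Thus $\chi\le2u_k^2/w_k\le u_k/4<\min_iv_i$. By Lemma 6, the first Newton step leaves a $k$-point with error $e=\|v-u\|_1\le u_k/8$.

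Whenever $e\le u_k/8$, the target update in Step 4 leaves $e\le u_k/4$. Then (8), with $\gamma=u_k$, shows that the next Newton step gives a $k$-point with $e\le u_k/16$. After $O(\log\nu)$ steps we have $u_k=w_k$. From then on each step replaces $e/w_k$ by at most its square, so the stage ends within $O(\log\log(n/\varepsilon))$ further steps. Since $w_k\le w_i$ for $i\le k$, the stopping rule gives (12) for $k+1$. There are at most $n$ stages, so Lemmas 5 and 7 give assertions 2 and 3.

It remains to show that (11) implies solvability. For $q=0$ this is Lemma 5. Otherwise start from the $q$-point just found, and let $\gamma$ be the smallest of the $v_i$ and $w_i$ with $i\le q$. Move the target along the segment from $v$ to $(w_i)_{i\le q}$ in increments of $1$-norm at most $\gamma/8$, taking one Newton step after each. Then take infinitely many steps toward the endpoint.

By Lemma 6, the errors tend to zero and the relative changes are summable. So the first $q$ pairs $(x_i,s_i)$ converge, and their limits have products $w_i$. The nonnegative points of $\mathcal A$ that are complementary at all $i>q$ form a finite union of polyhedra. Its projection onto the first $q$ pairs is therefore closed, and the limit extends to a solution of (1). □

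**Remark 3.**

1. Consider minimizing $c^Tx-\sum_iw_i\log x_i$ subject to $Ax=b$, $x\ge0$, with $A$ of full row rank. The optimality conditions form a monotone WLCP. If $A$ has entries in $\{0,\pm1\}$, as in proportionally fair allocation [3], the operation count depends only on the dimensions and on $\varepsilon$.
2. Theorem 2 bounds a backward error, and some change in the weights is unavoidable. The analytic center of the system $y\ge0$, $y\ge-1$, $y\le1$, $y\le3$ is a root of the irreducible cubic $4y^3-9y^2-2y+3$. No finite sequence of our operations produces it.

### 4.2. Exact Decisions

Let EXACT-WLCP be the following problem. Given a rational instance of (1) satisfying Assumption 1, an index $i$ and a rational number $r$, decide whether some solution has $x_i>r$. The case $r=0$ determines which variables vanish on the whole solution set.

We combine doubly exponential accuracy with a separation bound, as was done for branching processes in [19]. The next lemma follows from the degree and coefficient bounds for quantifier elimination [23, Theorem 14.16] and Cauchy's bound on roots.

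**Lemma 8.** *Let a subset of $R$ be defined by a first-order formula of length $\ell$ with a fixed number of quantifier blocks, involving rational polynomials of degree at most two. Then its nonzero boundary points have absolute value at least $2^{-2^{\mathrm{poly}(\ell)}}$.*

**Theorem 3.** *EXACT-WLCP can be decided in polynomial time with an oracle for PosSLP.*

**Proof of Theorem 3.** If (11) fails, the answer is no. Otherwise let $T$ be the support of $w$. For each $u\ge0$ with support $T$, the solution set $X(u)$ for the weights $u$ is nonempty by Theorem 2. Define

$$h(u)=\sup_{(x,s)\in X(u)}\min\{x_i,r+1\}.$$

We must decide whether $h(w)>r$.

We first show that $h$ is continuous. Let $(x,s)\in X(u)$ and $(x',s')\in X(u')$. By (2), $\Delta x^T\Delta s=\frac12\sum_jd_j\Delta p_j^2$. For $j\notin T$ we have $\Delta x_j\Delta s_j\le0$. Expanding the other products, with $\rho_j=x'_j/x_j$, gives

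$$\frac12\sum_jd_j\Delta p_j^2+\sum_{j\in T}\Big(\sqrt{u_j\rho_j}-\sqrt{u'_j/\rho_j}\Big)^2\le\sum_{j\in T}\Big(\sqrt{u_j}-\sqrt{u'_j}\Big)^2.$$

Hence $(x_T,s_T,p)$ is constant on $X(u)$ and depends continuously on $u$.

By (2), $X(u)$ consists exactly of the nonnegative points of $\mathcal A$ that have these values of $(x_T,s_T,p)$ and satisfy

$$\varphi(x,s)=\sum_ju_j-\frac12\sum_jd_jp_j^2.$$

So $h(u)$ is the value of a feasible, bounded LP with a fixed rational matrix of polynomial length and a right-hand side continuous in $u$. It follows that $h$ is continuous. By Lemma 2, $h(u)$ can be computed from any point of $X(u)$ in polynomially many operations.

Lemma 8, applied to the set $\{h(w)-r\}$, gives $\eta=2^{-2^{K_1}}$, with $K_1$ polynomial in the input length, such that either $h(w)=r$ or $|h(w)-r|\ge\eta$. Consider those $\varepsilon\in(0,1/4]$ for which

$$|u-w|\le\varepsilon w\ \Longrightarrow\ |h(u)-h(w)|<\eta/2.$$

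By continuity they form a nonempty interval with left endpoint $0$. Since $\eta$ can be defined by $K_1$ squarings, Lemma 8 applies again. The interval therefore contains $\varepsilon=2^{-2^{K_2}}$ for a polynomial $K_2$.

Run Algorithm 1 with this $\varepsilon$, and let $\tilde w$ be the products it returns. Then $h(w)>r$ if and only if $h(\tilde w)>r+\eta/2$. The whole computation has polynomially many operations.

Square roots occur only in Lemma 7, and only to within a factor of two. Choose these approximations to be powers of two. All numbers are then rational, of length at most $2^K$ for a polynomial $K$. A suitable power of two is found in $O(K)$ rational operations by binary search on its exponent, using the numbers $2^{2^j}$. Finally, a language decidable with polynomially many unit-cost rational operations and comparisons lies in $\mathrm P^{\mathrm{PosSLP}}$ [17]. □

## 5. Hard Instances

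The analytic center of a polytope $\{y:Hy\le b\}$ is the minimizer of $-\sum_i\log(b-Hy)_i$. It is characterized by

$$x+Hy=b,\qquad H^Ts=0,\qquad xs=(1,\dots,1)^T,\qquad x,s\ge0,$$

which is a WLCP satisfying Assumption 1. We simulate a straight-line program by the Taylor expansion of the barrier at very small arguments. Miltzow and Schmiermann [24] used small arguments similarly for curved constraints. Here later stages of the computation also act back on earlier ones through the common objective, and this effect must be compensated.

**Theorem 4.** *PosSLP reduces in polynomial time to deciding whether a given slack exceeds $1$ at the analytic center of a rational polytope, even if $H$ has integer entries of absolute value at most $3$. Hence EXACT-WLCP is PosSLP-hard with all weights equal to one. It is also PosSLP-hard with $r=0$ when one weight is zero and the others are one.*

**Proof of Theorem 4.** Norms are Euclidean, and squares of vectors are componentwise.

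*A normal form.* Let the program compute $g_0=1,g_1,g_2,\dots$. Replacing its output $g$ by $2g-1$, we may assume that the output is nonzero. Each component of $\Gamma^j=(g_0,\dots,g_j)$ is a product of two linear forms in $\Gamma^{j-1}$, namely $g_0g_i$, $g_0(g_a\pm g_b)$ or $g_ag_b$. From $4\alpha\beta=(\alpha+\beta)^2-(\alpha-\beta)^2$ we get

$$4\Gamma^j=E_j(F_j\Gamma^{j-1})^2,$$

where $E_j$ has entries $0,\pm1$ and $F_j$ has integer rows of $1$-norm at most $3$.

Let $S_1,\dots,S_d$ be the matrices $F_1,F_2E_1,F_3E_2,\dots$, followed by the output row of the last $E_j$. Their entries have absolute value at most $3$. The recursion

$$a^0=1,\qquad a^j=S_j(a^{j-1})^2$$

ends in a nonzero integer $a^d$ with the sign of the output.

*The polytope.* For an integer $h$ to be chosen, put $K=h+d$. Let $C_1,\dots,C_h$ be the $1\times1$ matrix $(1)$, and let $C_{h+j}=S_j$. There are $\{0,\pm1\}$ matrices $C_k'$ with polynomially many rows such that

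$$C_k^TC_k+C_k'^TC_k'=\theta I,$$

where the integer $\theta\ge2$ is polynomially bounded and independent of $k$ and $h$. Indeed, rows of the form $e_a\pm e_b$ cancel the off-diagonal entries, and rows $e_a$ then equalize the diagonal.

Introduce variable vectors $y^1,\dots,y^K$, and set

$$\ell^0=\delta=\frac1{100\theta},\qquad\ell^k=C_ky^k,\qquad y^{K+1}=0.$$

Define

$$G(y,\ell)=-\log(1+y+\ell)-\log(1+y-\ell)-2\log(1-y),$$

summed over components for vector arguments, and

$$\Psi(y)=\sum_{k=1}^{K+1}G(y^k,\ell^{k-1})+\sum_{k=1}^KG(0,C_k'y^k).$$

This is the barrier of a polytope of the required kind, with some inequalities repeated. The polytope lies in the cube $\|y\|_\infty\le1$, all slacks are positive at $0$, and $1+\ell^K$ is one of the slacks.

*The center performs the recursion.* We have

$$G_y=\frac{4y}{1-y^2}-\frac{2\ell^2}{(1+y)((1+y)^2-\ell^2)},\qquad G_\ell=\frac{2\ell}{(1+y)^2-\ell^2}.$$

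The terms $-2\log(1-y)$ make $\Psi$ strongly convex with modulus $1/2$, and $\|\nabla\Psi(0)\|=2\delta^2/(1-\delta^2)$. So the center satisfies $\|y\|\le5\delta^2$. In particular, all $y^k$, $\ell^k$ and $C_k'y^k$ have norm at most $1/100$ there.

Stationarity with respect to $y^k$ reads

$$\big(4\Lambda_1+2C_k^T\Lambda_2C_k+2C_k'^T\Lambda_3C_k'\big)y^k=2\Lambda_4(\ell^{k-1})^2, \tag{13}$$

where the diagonal matrices $\Lambda_i$ contain the reciprocals of the denominators in $G_y$ and $G_\ell$. Put $\lambda=1/(2+\theta)$. If $\|\Lambda_i-I\|\le\zeta$ for all $i$, then (13) becomes

$$y^k=\lambda(I+E)^{-1}\Lambda_4(\ell^{k-1})^2,\qquad\|E\|\le\zeta. \tag{14}$$

We may first take $\zeta=1/20$. With $\beta=\|\ell^{k-1}\|$, this gives $\|y^k\|\le2\lambda\beta^2$. Since $2\lambda\sqrt\theta\le1$,

$$\|y^k\|,\ \|\ell^k\|,\ \|C_k'y^k\|\le\beta^2. \tag{15}$$

This holds for every $k$, so also $\|y^{k+1}\|\le\beta^2$. We may therefore take $\zeta=5\beta^2$ in (14). Then $\|(I+E)^{-1}\Lambda_4-I\|\le11\beta^2$, and

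$$\|\ell^k-\lambda C_k(\ell^{k-1})^2\|\le11\lambda\sqrt\theta\,\|\ell^{k-1}\|^4. \tag{16}$$

*The errors preserve the sign.* The first $h$ layers are scalar. By (13) and (15), $\tau_0:=\ell^h$ satisfies $0<\tau_0\le2^{-2^h}$. Put $\tau_j=\lambda\tau_{j-1}^2$ and $b^j=\ell^{h+j}/\tau_j$. Then $b^0=1$, and (16) gives

$$\|b^j-S_j(b^{j-1})^2\|\le11\sqrt\theta\,\tau_0^2\|b^{j-1}\|^4.$$

Since $\sqrt\theta\|a^j\|\le(\sqrt\theta\|a^{j-1}\|)^2$, the number $Z=\theta^{2^d}$ bounds $\sqrt\theta$ and all $\|a^j\|$. Let $\epsilon_j=\|b^j-a^j\|$. As long as $\epsilon_{j-1}\le1$,

$$\epsilon_j\le3Z^2\epsilon_{j-1}+176Z^5\tau_0^2.$$

Choose $h$ so that $176Z^5(3Z^2)^d<2^{2^{h+1}}$. A polynomially bounded $h$ suffices. Induction then gives $\epsilon_j<1$ for all $j\le d$. Since $a^d$ is a nonzero integer, $\ell^K=\tau_db^d$ has its sign. Thus the slack $1+\ell^K$ exceeds $1$ exactly when the output of the program is positive.

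For the last assertion, add the inequality $\ell^K\ge0$ with weight zero. The resulting WLCP describes the minimizer of $\Psi$ under this constraint. Its new slack is positive exactly when $\ell^K>0$ at the original center. □

## 6. Conclusions

Tardos's theorem extends to monotone WLCPs with rational matrices. A solvable instance can be solved exactly, for weights changed by a relative amount of at most $\varepsilon$, in $\mathrm{poly}(L)\log\log(1/\varepsilon)$ operations. The doubly logarithmic dependence on the accuracy, familiar from local Newton theory, thus holds globally and without regularity assumptions.

For rational data and unchanged weights, the exact threshold problem is solvable in polynomial bit time if and only if PosSLP is. This remains true for analytic centers, and for deciding whether a single constraint is active. We have not optimized the polynomials or tested the method numerically, and nonlinear weighted complementarity problems are not covered.

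## References

1. Potra, F.A. Weighted complementarity problems—a new paradigm for computing equilibria. *SIAM J. Optim.* **2012**, *22*, 1634–1654.
2. Anstreicher, K.M. Interior-point algorithms for a generalization of linear programming and weighted centring. *Optim. Methods Softw.* **2012**, *27*, 605–612.
3. Kelly, F. Charging and rate control for elastic traffic. *Eur. Trans. Telecommun.* **1997**, *8*, 33–37.
4. Potra, F.A. Sufficient weighted complementarity problems. *Comput. Optim. Appl.* **2016**, *64*, 467–488.
5. Atkinson, D.S.; Vaidya, P.M. A scaling technique for finding the weighted analytic center of a polytope. *Math. Program.* **1992**, *57*, 163–192.
6. Zhang, J. A smoothing Newton algorithm for weighted linear complementarity problem. *Optim. Lett.* **2016**, *10*, 499–509.
7. Liu, X.; Zhang, J. Strong convergence of a two-step modified Newton method for weighted complementarity problems. *Axioms* **2023**, *12*, 742.
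8. Kojima, M.; Mizuno, S.; Yoshise, A. A polynomial-time algorithm for a class of linear complementarity problems. *Math. Program.* **1989**, *44*, 1–26.
9. Ma, H.; Végh, L.A.; Vladu, A. Newton steps are faster for linear complementarity problems. *arXiv* **2026**, arXiv:2611.07815.
10. Tardos, É. A strongly polynomial algorithm to solve combinatorial linear programs. *Oper. Res.* **1986**, *34*, 250–256.
11. Vavasis, S.A.; Ye, Y. A primal-dual interior point method whose running time depends only on the constraint matrix. *Math. Program.* **1996**, *74*, 79–120.
12. Dadush, D.; Natura, B.; Végh, L.A. Revisiting Tardos's framework for linear programming: Faster exact solutions using approximate solvers. In *Proceedings of FOCS*, 2020.
13. Granot, F.; Skorin-Kapov, J. Towards a strongly polynomial algorithm for strictly convex quadratic programs: An extension of Tardos' algorithm. *Math. Program.* **1990**, *46*, 225–236.
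14. Hochbaum, D.S.; Shanthikumar, J.G. Convex separable optimization is not much harder than linear optimization. *J. ACM* **1990**, *37*, 843–862.
15. Végh, L.A. A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives. *SIAM J. Comput.* **2016**, *45*, 1729–1761.
16. Orlin, J.B. Improved algorithms for computing Fisher's market clearing prices. In *Proceedings of STOC*, 2010.
17. Allender, E.; Bürgisser, P.; Kjeldgaard-Pedersen, J.; Miltersen, P.B. On the complexity of numerical analysis. *SIAM J. Comput.* **2009**, *38*, 1987–2006.
18. Tarasov, S.P.; Vyalyi, M.N. Semidefinite programming and arithmetic circuit evaluation. *Discrete Appl. Math.* **2008**, *156*, 2070–2078.
19. Etessami, K.; Stewart, A.; Yannakakis, M. Polynomial time algorithms for multi-type branching processes and stochastic context-free grammars. In *Proceedings of STOC*, 2012.
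20. Rockafellar, R.T. The elementary vectors of a subspace of $R^N$. In *Combinatorial Mathematics and Its Applications*; University of North Carolina Press: Chapel Hill, NC, USA, 1969; pp. 104–127.
21. Jansen, B.; Roos, C.; Terlaky, T.; Vial, J.-P. Primal-dual target-following algorithms for linear programming. *Ann. Oper. Res.* **1996**, *62*, 197–231.
22. Allamigeon, X.; Dadush, D.; Loho, G.; Natura, B.; Végh, L.A. Interior point methods are not worse than simplex. In *Proceedings of FOCS*, 2022.
23. Basu, S.; Pollack, R.; Roy, M.-F. *Algorithms in Real Algebraic Geometry*, 2nd ed.; Springer: Berlin, Germany, 2006.
24. Miltzow, T.; Schmiermann, R.F. On classifying continuous constraint satisfaction problems. In *Proceedings of FOCS*, 2021.
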